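# An Iterated-Logarithm Law for Online Meta-Learning with Unreliable Task Boundary Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-agnostic online meta-learners often rely on a detector to tell them when a new task has started. We determine how accurate this detector has to be, and how much is lost when it is less accurate. Consider $T$ tasks of average length $K$ with convex Lipschitz losses on the unit ball, task comparators of variance at most $\sigma^2$, and a detector that errs with probability at most $\delta$ per round. The detector affects the minimax rate only through the ratio $\chi=\min\{1,\delta K\}/\sigma^2$: in every dimension, the minimax task-averaged regret is of order
$$\sigma\sqrt{K\ln\ln(16+\chi)}+\sqrt{K/T}.$$
We also find the leading constants. For many long tasks, the value is asymptotic to $\sigma\sqrt K$ if $\chi\to0$, and to $\sigma\sqrt{2K\ln\ln\chi}$ if $\chi\to\infty$. Thus hiding the boundaries of very similar tasks multiplies the regret by $(1+o(1))\sqrt{2\ln\ln(1/\sigma)}$. A detector with perfect recall and any fixed positive rate of false alarms per task does not improve this factor. The upper bounds come from an efficient algorithm that need not know $\sigma$, $\delta$ or the number of tasks.

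## 1 Introduction

An online meta-learner works through a stream of tasks and carries a meta model from each task to the next. The benefit is well understood when the start of every task is announced. If the task comparators have variance $\sigma^2$, restarting gradient descent from a learned meta model gives regret of order $\sigma\sqrt K$ per task of length $K$, in place of the order $\sqrt K$ needed for an isolated task [2, 3, 4].

Sow, Lin, Liang and Zhang [1] replace the announcements by a loss-based detector. Their regret bound has one term that improves with task similarity and another that accounts for detection errors, and they interpret the sum as a trade-off between similarity and detectability. Their proof asks the detector to be correct in all rounds at once, so the support sets must grow with the horizon. Moreover, an upper bound for one method cannot tell us whether the trade-off belongs to the problem itself. This leaves two questions. (1) *How accurate must a boundary detector be, for a given level of task similarity, to be as useful as the true boundaries?* (2) *What is the unavoidable cost of a less accurate detector?*

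We answer both for convex Lipschitz losses, the class for which task-averaged regret was introduced. The paper makes three contributions.

(1) (**Minimax law**) We determine the minimax regret up to absolute constants for all parameter values, and with exact leading constants in the two limiting regimes. Detection errors cost a bounded factor precisely when their number per task is $O(\sigma^2)$. Beyond that point the factor diverges, at an iterated-logarithm rate.

(2) (**Algorithm**) We give an algorithm that essentially retains the known-boundary regret bound and pays a surcharge only on incorrectly delimited tasks. For a task of length $K_t$ whose comparator is at a small distance $a$ from the meta model, the surcharge is about $a\sqrt{2K_t\ln\ln(1/a)}$.

(3) (**Lower bound**) We show that this cost is unavoidable even in one dimension, with linear losses and a detector that never misses a switch and raises independent false alarms.

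**Related Work:** **Online meta-learning.** Regret bounds with known boundaries appear in [2, 3, 4, 5]. Methods for unsegmented streams include [1, 6, 7]. The theorem of [1] assumes smooth losses with a common minimizer within each task and contractive adaptation. We keep its regret, its similarity measure and its per-round detection guarantee, but study a different loss class.

**Switching regret.** Pasteris et al. [8] obtain total regret $O(\sum_t\sqrt{K_t})$ for all segmentations simultaneously. Hidden boundaries therefore cost only a constant factor when task similarity is ignored. The closest similarity-dependent result we know is due to Zhang, Cutkosky and Paschalidis [9], who improve on [10] and allow unbounded domains. Their bound uses a length-weighted variance. For equal task lengths it gives $\sigma\sqrt K+\sqrt{K/T}$ per task, up to polylogarithmic factors in the horizon. On the ball, we show that the correct extra factor is independent of the horizon but is not constant. Gafni, Iyengar and Zeevi [11] study missed detections in mean tracking under squared loss. We know of no earlier minimax result relating detector accuracy to task similarity.

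**Techniques.** Our algorithm uses Gaussian betting potentials [12, 13], addition of iterates [4, 14], the constraint reduction of [15], and geometric families of intervals [16, 17, 18]. Its weights across scales follow the mixture approach to the law of the iterated logarithm [19]. The covering step in our lower bound follows the idea behind the exact variation of Brownian motion [20] and the square variation of random walks [21]. The new steps are a capital allocation that yields the sharp charge for each task, and a way to hide the covering intervals among independent false alarms.

## 2 Background and Problem Formulation

**Background.** Let $\Phi$ be the closed unit ball of $\mathbb R^d$, $d\ge1$. Fix integers $T\ge1$ and $K\ge2$, and let $R=KT$ be the number of rounds. Before play begins, the environment fixes:

- convex $1$-Lipschitz losses $f_1,\dots,f_R$ on $\Phi$;
- a partition of $[R]$ into nonempty consecutive intervals $I_1,\dots,I_T$, called *tasks*, with lengths $K_t$;
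- comparators $\phi_1^*,\dots,\phi_T^*\in\Phi$.

The *task-averaged regret* of actions $\phi_1,\dots,\phi_R\in\Phi$ and the *variance* of the comparators are
$$\mathbf R_{\rm avg}=\frac1T\sum_{t=1}^T\sum_{r\in I_t}\big(f_r(\phi_r)-f_r(\phi_t^*)\big),\qquad \sigma_*^2=\frac1T\sum_{t=1}^T\|\phi_t^*-\bar\phi\|^2,$$
where $\bar\phi=\frac1T\sum_t\phi_t^*$. Other radii and Lipschitz constants follow by rescaling.

**Online meta-learning with an unreliable detector.** In round $r$ the learner receives an alarm bit $A_r$, plays $\phi_r$, and then observes $f_r$. We set $A_1=1$.

*Detection errors.* The detector *errs* in round $r$ if $A_r$ differs from the indicator that a task starts at $r$. It is *$\delta$-accurate* if it errs with probability at most $\delta$ in each round. The case $\delta=0$ is that of known boundaries. The case $\delta=1$ allows a silent detector and is that of hidden boundaries.

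*Misdetected tasks.* The alarms cut $[R]$ into *segments*, each beginning at an alarm. A task is *misdetected* if it is not one of these segments. We write $\mathcal D$ for the set of misdetected tasks. A false alarm affects one task and a missed switch affects two, so $|\mathcal D|$ is at most twice the number of errors.

*Minimax value.* An instance consists of losses, tasks, comparators and a law for the alarms. For $\sigma\in(0,1]$ and $\delta\in[0,1]$, call it *admissible* if $\sigma_*\le\sigma$ and the alarms are $\delta$-accurate. Define
$$V=\inf_{\text{learners}}\ \sup_{\text{admissible instances}}\ \mathbb E\,\mathbf R_{\rm avg}.$$
The learner may be randomized and may know $T,K,\sigma,\delta$. Throughout,
$$\varepsilon=\min\{1,\delta K\},\qquad \chi=\varepsilon/\sigma^2,\qquad \Lambda=\ln\ln(16+\chi)>1 .$$
Here $\delta K$ bounds the expected number of errors per task.

## 3 Proposed Algorithm under Detection Errors

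Suppose first that we know $\bar\phi$ and simply restart projected gradient descent [22] from it at every alarm. With step size $\eta$, the usual analysis charges up to $4/(2\eta)$ for each detection error. For $\delta K\le1$, this gives the bound $\sigma\sqrt{K(1+4\chi)}$. To replace $\chi$ by $\ln\ln\chi$, we add small corrections that bet on boundaries other than the reported ones. We call the method BRACE (Betting on Restarts Against Change-point Errors). Its parameters are a step size $\eta>0$ and an integer $m\ge16$. Put $p=1+1/m$.

**Candidate tasks:** A *window* is a triple of integers $W=(j,i,k)$ with $j,i\ge0$, $1\le k\le m$ and $(i+k)2^j\le R$. It has *level* $j$ and occupies the $|W|=k2^j$ rounds $i2^j+1,\dots,(i+k)2^j$. Each window of level $j$ receives the capital and time offset
$$c_j=\frac{\eta\,2^j}{4m^3\big(1+|\ln(\eta^22^j)|\big)^{p}},\qquad \tau_j=\frac{2^j}{m}.$$
The capital per round is largest near the length $\eta^{-2}$, at which step size $\eta$ is tuned for a comparator at unit distance. It decays away from that length just fast enough to be summable.

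For $z\in\mathbb R^d$ and $\tau>0$, let
$$v(z,\tau)=\frac1{\sqrt{\tau+1}}\exp\Big(\frac{\|z\|^2+1}{2(\tau+1)}\Big)\sinh\Big(\frac{\|z\|}{\tau+1}\Big)\frac z{\|z\|},\qquad v(0,\tau)=0.$$
Given the past gradients $g_s$ defined in Algorithm 1, a window $W=(j,i,k)$ containing round $r$ proposes the correction
$$w_r^W=-c_j\sqrt{\tau_j}\;v\Big(\sum_{s=i2^j+1}^{r-1}g_s,\ \tau_j+r-1-i2^j\Big).\tag{1}$$
This is a gradient step on the data seen since the window opened. Its step size grows with the evidence that those data share a direction of descent.

**Update of meta and task parameters:** The action adds a slow meta model $\theta_r$, a task offset $z_r$ that trusts the detector, and the corrections.

> **Algorithm 1: BRACE$(R,\eta,m)$.** Set $\theta_1=0$. For $r=1,\dots,R$:
>
> 1. Set $z_r=0$ if $A_r=1$, and $z_r=z_{r-1}-\eta g_{r-1}$ otherwise.
> 2. Form $\tilde\phi_r=\theta_r+z_r+\sum_{W\ni r}w_r^W$ and play $\phi_r=\tilde\phi_r/\max\{1,\|\tilde\phi_r\|\}$.
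> 3. Obtain a subgradient $\nabla_r$ of $f_r$ at $\phi_r$ with $\|\nabla_r\|\le1$.
> 4. If $\|\tilde\phi_r\|>1$ and $\langle\nabla_r,\phi_r\rangle<0$, set $g_r=\nabla_r-\langle\nabla_r,\phi_r\rangle\phi_r$. Otherwise set $g_r=\nabla_r$.
> 5. Set $\theta_{r+1}=\theta_r-g_r/\sqrt R$.

**Memory and computation:** The vector (1) does not depend on $k$, so it suffices to keep $m$ running sums per level. The algorithm uses one subgradient and $O(dm\log R)$ arithmetic operations per round, and stores $O(dm\log R)$ numbers. It never observes the comparators.

## 4 Theoretical Results

Our main result characterizes the minimax value.

**Theorem 4.1.** *(i) There are absolute constants $c,C>0$ such that, for all $d,T,K,\sigma,\delta$ as in Section 2,*
$$c\Big(\sigma\sqrt{K\Lambda}+\sqrt{K/T}\Big)\le V\le C\Big(\sigma\sqrt{K\Lambda}+\sqrt{K/T}\Big).$$
*(ii) Along any sequence of parameters with $K\to\infty$ and $T\sigma^2\to\infty$,*
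$$V\sim\begin{cases}\sigma\sqrt K&\text{if }\chi\to0,\\[2pt] \sigma\sqrt{2K\ln\ln\chi}&\text{if }\chi\to\infty.\end{cases}$$
*The lower bounds hold even for linear losses and detectors that never miss a switch and have independent false alarms.*

The term $\sqrt{K/T}$ is the cost of learning the meta model, and the condition $T\sigma^2\to\infty$ makes it negligible. In that regime the theorem has three consequences.

*Similar tasks need better detectors.* The ratio of $V$ to its known-boundary value stays bounded if and only if $\varepsilon=O(\sigma^2)$. In [1], the trade-off arises because similar tasks make a particular detector less accurate. Here it is present even when the accuracy is held fixed.

*Fixed precision is not enough.* Fix $\varepsilon>0$ and let $\sigma\to0$. Then $\ln\ln\chi\sim\ln\ln(1/\sigma)$. A detector that finds every switch and raises one false alarm per thousand tasks has the same worst-case leading term as no detector at all.

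*Support sets need not grow with the horizon.* Under a loss gap $\Delta$ and a loss range $M$, the detector of [1] satisfies $\delta=\exp(-S\Delta^2/(2M^2))$ with $S$ support points. For any detector with this guarantee,
$$S=\frac{2M^2}{\Delta^2}\Big(\ln\frac K{\sigma^2}+\omega(1)\Big)$$
recovers the known-boundary leading term, however large $T$ is. If $\sigma\to0$ and $+\,\omega(1)$ is replaced by $-\,\omega(1)$, the guarantee no longer ensures even a bounded ratio.

The upper bounds follow from a deterministic inequality. For $0<a\le2$, write $L(a)=\ln\ln(64/a^2)$.

**Theorem 4.2.** *For all losses, alarms, tasks and comparators, and every $\theta\in\Phi$, BRACE satisfies*
$$T\,\mathbf R_{\rm avg}\le\sqrt R+\sum_{t=1}^T\frac{a_t^2}{2\eta}+\Big(\frac12+\frac1m\Big)\eta R+\sum_{t\in\mathcal D}a_t\sqrt{K_t}\Big[\Big(1+\frac9{\sqrt m}\Big)\sqrt{2L(a_t)}+14\sqrt{\ln m}\Big],$$
*where $a_t=\|\phi_t^*-\theta\|$ and terms with $a_t=0$ are omitted.*

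The inequality holds on every sample path. It therefore also covers detectors that use the learner's own models, as the detector of [1] does. To state its consequence in expectation, let
$$\Gamma_m=\sqrt{\min\{1,8\chi\}}\,\Big[\Big(1+\frac9{\sqrt m}\Big)\sqrt{2\Lambda+4}+14\sqrt{\ln m}\Big].$$

**Corollary 4.3.** *(i) On every admissible instance, BRACE with $\eta=\sigma/\sqrt K$ satisfies*
$$\mathbb E\,\mathbf R_{\rm avg}\le\Big(1+\frac1m+\Gamma_m\Big)\sigma\sqrt K+\sqrt{K/T}.$$
*(ii) A mixture of $O(m\log R)$ copies of BRACE, given only $R$ and $m$, satisfies*
$$\mathbb E\,\mathbf R_{\rm avg}\le\Big(1+\frac4m+\Gamma_m\Big)\sigma\sqrt K+5(\ln m)\sqrt{K/T}$$
*simultaneously for all $T,K,\sigma,\delta$ with $KT=R$ and all admissible instances.*

Taking $m$ large brings both bounds arbitrarily close to the constants in Theorem 4.1(ii).

**Scope.** The comparators are arbitrary points of $\Phi$, so the upper bounds apply in particular to exact task minimizers. In the lower bounds for the $\sigma$-dependent terms, the comparators can be taken to minimize the proximal objectives $\sum_{r\in I_t}f_r(\phi)+\|\phi\|^2/(2\alpha)$, with one $\alpha$ for all tasks (Remark C.3). The iterated-logarithm construction uses adversarially placed boundaries and very unequal task lengths. We do not claim that this factor is necessary for unregularized minimizers, for i.i.d. losses within tasks, or under the contraction assumptions of [1].

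## 5 Conclusions

For convex Lipschitz losses, the worst-case value of a boundary detector is governed by its number of errors per task divided by the variance of the task comparators. When this ratio $\chi$ is small, the detector is asymptotically as good as the true boundaries. When it is large, the regret grows by the factor $\sqrt{2\ln\ln\chi}$, and no learner can do better. The exact constant at a fixed positive $\chi$ remains open, as does the rate against unregularized task minimizers.

# Supplementary Material

- Appendix A proves the pathwise bound, Theorem 4.2.
- Appendix B derives Corollary 4.3.
- Appendix C proves the lower bounds and completes Theorem 4.1.

## A Proof of Theorem 4.2

Step 4 of the algorithm either keeps $\nabla_r$ or projects it orthogonally, so $\|g_r\|\le1$. We analyze one round, then one window, then one task. Let
$$P(z,\tau)=\tau^{-1/2}\exp\big(\|z\|^2/(2\tau)\big).$$
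The first lemma is a form of the potential inequalities in [12, 13].

**Lemma A.1.** *If $\tau>0$ and $\|g\|\le1$, then $P(z+g,\tau+1)\le P(z,\tau)+\langle g,v(z,\tau)\rangle$.*

*Proof.* Put $\tau'=\tau+1$ and $\rho=\|z\|$, and write $\langle g,z\rangle=s\rho$ with $|s|\le1$. Then $\|z+g\|^2\le\rho^2+1+2s\rho$. Convexity of the exponential gives
$$P(z+g,\tau')\le\frac{e^{(\rho^2+1)/(2\tau')}}{\sqrt{\tau'}}\Big(\cosh\frac\rho{\tau'}+s\sinh\frac\rho{\tau'}\Big).$$
The $\sinh$ term equals $\langle g,v(z,\tau)\rangle$. The $\cosh$ term is at most $P(z,\tau)$, because
$$\cosh x\le e^{x^2/2},\qquad \frac1{\tau'}+\frac1{\tau'^2}\le\frac1\tau,\qquad e^{1/\tau'}\le\frac{\tau'}\tau.\qquad\square$$

For a window $W$ of level $j$, define its regret net of capital by
$$\mathcal R_W(u)=\sum_{r\in W}\langle g_r,w_r^W-u\rangle-c_j .$$

**Lemma A.2.** *We have $\mathcal R_W(0)\le0$. If $a=\|u\|\in(0,2]$, then*
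$$\mathcal R_W(u)\le a\sqrt{p|W|\Big(2pL(a)+12\ln m+2\ln_+\frac{a^2}{\eta^22^j}\Big)},$$
*where $\ln_+=\max\{0,\ln\}$.*

*Proof.* Let $G=\sum_{r\in W}g_r$, $n=\tau_j+|W|$ and $\beta=c_j\sqrt{\tau_j/n}$. Note that $n\le p|W|\le(m+1)2^j$. Telescoping Lemma A.1 yields
$$\mathcal R_W(u)\le a\|G\|-\beta e^{\|G\|^2/(2n)}.$$
This proves the claim for $u=0$.

For $a>0$, let $x$ maximize $ax-\beta e^{x^2/(2n)}$ over $x\ge0$, and set $s=x^2/n$. Stationarity gives $se^s=Q$, where $Q=a^2n/\beta^2$. Since $e^s\le1+se^s$, we obtain
$$\mathcal R_W(u)\le ax\le a\sqrt{n\ln(1+Q)}.\tag{2}$$

Put $y=a^2/(\eta^22^j)$. The definitions of $c_j$ and $\tau_j$ give
$$Q=\frac{a^2n^2}{c_j^2\tau_j}\le16m^7(m+1)^2\,y\,\big(1+|\ln(\eta^22^j)|\big)^{2p}.$$
As $a\le2$,
$$1+|\ln(\eta^22^j)|\le(1+|\ln a^2|)(1+|\ln y|)\le e^{L(a)}(1+|\ln y|).$$
We have $2p\le3$. Also, $1+t\le3e^{t/3}$ for $t\ge0$, which implies $y(1+|\ln y|)^3\le27\max\{1,y\}^2$. Finally, $1+432m^7(m+1)^2\le m^{12}$ for $m\ge16$. Therefore
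$$1+Q\le m^{12}e^{2pL(a)}\max\{1,y\}^2.$$
Substituting into (2) proves the lemma. $\square$

**Lemma A.3.** *Every interval $I\subseteq[R]$ has a partition into windows such that, whenever $a=\|u\|\in(0,2]$, the sum of $\mathcal R_W(u)$ over these windows is at most*
$$\frac{a^2}{2\eta}+a\sqrt{|I|}\Big[\Big(1+\frac9{\sqrt m}\Big)\sqrt{2L(a)}+14\sqrt{\ln m}\Big].$$

*Proof.* Let $n=|I|$, and let $J\ge0$ be the least integer with $m2^J\ge n$. If $J=0$, then $I$ is itself a window of level $0$.

Otherwise $2^J<2n/m$. The interval then contains between $1$ and $m$ dyadic blocks of length $2^J$, and their union is a window of level $J$. Each of the two remaining end pieces is shorter than $2^J$ and has one end on the level-$J$ grid. By binary expansion, each splits into dyadic blocks of distinct levels below $J$. We regard these blocks as windows with $k=1$.

Put $y=a^2/(\eta^2n)$. At level $J-i$, the inequality $2\ln_+s\le s$ gives
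$$2\ln_+\frac{a^2}{\eta^22^{J-i}}\le2\ln_+(ym2^i)\le\frac y{m^2}+6\ln m+2i.$$
The parenthesis in Lemma A.2 is thus at most $H+2i$, where
$$H=2pL(a)+18\ln m+y/m^2\ge48.$$
We have $\sqrt{H+2i}\le\sqrt H(1+i/48)$ and $\sum_{i\ge1}2^{-i/2}(1+i/48)<2.6$. In both cases, then, the sum over the partition is at most
$$a\sqrt{pH}\Big(\sqrt n+5.2\sqrt{2n/m}\Big)\le a\sqrt n\Big(1+\frac8{\sqrt m}\Big)\Big(p\sqrt{2L(a)}+\sqrt{18p\ln m}+\frac{\sqrt{py}}m\Big).$$
For $m\ge16$,
$$1+\frac8{\sqrt m}\le3,\qquad p\Big(1+\frac8{\sqrt m}\Big)\le1+\frac9{\sqrt m},\qquad3\sqrt{18p}\le14,\qquad\frac{3\sqrt p}m\le\frac12.$$
Since $a\sqrt{ny}=a^2/\eta$, the claim follows. $\square$

*Proof of Theorem 4.2.* We first remove the constraint, as in [15]. For every $\phi\in\Phi$,
$$f_r(\phi_r)-f_r(\phi)\le\langle\nabla_r,\phi_r-\phi\rangle\le\langle g_r,\tilde\phi_r-\phi\rangle.\tag{3}$$
The second inequality is immediate if $\|\tilde\phi_r\|\le1$ or $\langle\nabla_r,\phi_r\rangle\ge0$. In the remaining case $\|\phi_r\|=1$ and $g_r$ is orthogonal to both $\phi_r$ and $\tilde\phi_r$. The right side of (3) then equals
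$$\langle\nabla_r,\phi_r-\phi\rangle-\langle\nabla_r,\phi_r\rangle\big(1-\langle\phi_r,\phi\rangle\big),$$
which is at least $\langle\nabla_r,\phi_r-\phi\rangle$.

Write $u_t=\phi_t^*-\theta$. For $r\in I_t$,
$$\tilde\phi_r-\phi_t^*=(\theta_r-\theta)+\big(z_r-u_t\mathbf 1_{t\notin\mathcal D}\big)+\Big(\sum_{W\ni r}w_r^W-u_t\mathbf 1_{t\in\mathcal D}\Big).\tag{4}$$
We take inner products with $g_r$ and sum each part over all rounds. Recall that unconstrained gradient descent from $0$ with step size $\lambda$ has linear regret at most $\|u\|^2/(2\lambda)+\lambda n/2$ against $u$ over $n$ rounds, by telescoping squared distances [22].

The first part of (4) therefore contributes at most $\sqrt R$.

For the second part, the comparator is constant on each segment. It is $u_t$ if the segment is the task $I_t$, and it is zero if the segment is not a task. This part contributes at most $\sum_{t\notin\mathcal D}a_t^2/(2\eta)+\eta R/2$.

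For the third part, partition every misdetected task as in Lemma A.3 and assign the comparator $u_t$ to its windows. Assign $0$ to all other windows. Since tasks are disjoint, no window is used twice. By Lemmas A.2 and A.3, this part contributes at most the total capital plus the bounds of Lemma A.3 summed over $t\in\mathcal D$. There are at most $mR/2^j$ windows of level $j$, so the total capital is at most
$$\frac{\eta R}{4m^2}\sum_{j\ge0}\big(1+|\ln(\eta^22^j)|\big)^{-p}\le\frac{\eta R}{2m^2}\sum_{i\ge0}(1+i\ln2)^{-p}\le\frac{\eta R}{2m^2}\Big(1+\frac m{\ln2}\Big)\le\frac{\eta R}m.$$
Adding the three contributions and using (3) proves the theorem. $\square$

## B Proof of Corollary 4.3

Take $\theta=\bar\phi$ and put $\mathcal E=T\sigma^2$. Then $\sum_ta_t^2\le\mathcal E$ and $\sqrt{\mathcal ER}=T\sigma\sqrt K$.

**The expected surcharge.** We have $\mathbb E|\mathcal D|\le\min\{T,2\delta R\}\le2\chi\mathcal E$. Since $a_t\le2$,
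$$X:=\mathbb E\sum_{t\in\mathcal D}a_t^2\le q\mathcal E,\qquad q=\min\{1,8\chi\}.$$
If $X=0$, the surcharge vanishes. Otherwise apply Jensen's inequality to the concave function $\ln\ln$, with weights $\Pr(t\in\mathcal D)\,a_t^2/X$. This gives
$$\mathbb E\sum_{t\in\mathcal D}a_t^2L(a_t)\le X\ln\ln\frac{64\,\mathbb E|\mathcal D|}X\le X\ln\ln\Big(16+\frac{128\chi\mathcal E}X\Big).$$
For $b\ge0$, the derivative of $x\mapsto x\ln\ln(16+b/x)$ is at least $\ln\ln16-1/\ln16>0$. We may thus replace $X$ by $q\mathcal E$. Since $16+128\chi/q\le(16+\chi)^3$, we obtain
$$\mathbb E\sum_{t\in\mathcal D}a_t^2L(a_t)\le q\mathcal E(\Lambda+2).$$
By Cauchy–Schwarz and $\sum_tK_t=R$, the last sum in Theorem 4.2 has expectation at most $\Gamma_m\sqrt{\mathcal ER}$. Hence, for every $\eta>0$,
$$T\,\mathbb E\,\mathbf R_{\rm avg}\le\sqrt R+\frac{\mathcal E}{2\eta}+\Big(\frac12+\frac1m\Big)\eta R+\Gamma_m\sqrt{\mathcal ER}.\tag{5}$$
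The choice $\eta=\sqrt{\mathcal E/R}=\sigma/\sqrt K$ proves (i).

**Removing the tuning.** Run one copy of BRACE for each step size $\eta_i=p^i/\sqrt R$ with $0\le i\le\lceil\log_p\sqrt R\rceil$. Play the exponentially weighted average $\phi_r$ of their actions, with learning rate $1/\sqrt R$ and prior proportional to $1/((i+1)(i+2))$. The weights and all copies are updated with the linear loss $\langle\nabla_r,\cdot\rangle$, where $\nabla_r$ is a subgradient of $f_r$ at $\phi_r$ of norm at most $1$. By convexity, it suffices to bound the regret on these linear losses.

These losses lie in $[-1,1]$, so the regret to copy $i$ is at most $\sqrt R\,(2\ln(i+2)+1/2)$ [23, Chapter 2]. Because Theorem 4.2 is pathwise, (5) applies to the linear regret of every copy.

Let $i\ge0$ be least with $p^i\ge\sqrt{\mathcal E}$. This copy exists because $\mathcal E\le R$. We have
$$\sqrt{\mathcal E/R}\le\eta_i\le p\sqrt{\mathcal E/R}+1/\sqrt R .$$
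Bernoulli's inequality gives $i\le1+m\sqrt{\mathcal E}$. Thus $i+2\le m^2(1+\sqrt{\mathcal E}/m)$, and $\ln(i+2)\le2\ln m+\sqrt{\mathcal E}/m$.

Now add the regret to copy $i$ to (5). The coefficient of $\sqrt{\mathcal ER}$ is at most
$$\frac12+p\Big(\frac12+\frac1m\Big)+\frac2m+\Gamma_m\le1+\frac4m+\Gamma_m.$$
The coefficient of $\sqrt R$ is at most $2+1/m+4\ln m\le5\ln m$. This proves (ii). $\square$

## C Proof of Theorem 4.1

All lower bounds use independent uniform signs $\xi_1,\xi_2,\dots$, a unit vector $e$, and an integer $n\le R$. The losses are $f_r(\phi)=\xi_r\langle e,\phi\rangle$ for $r\le n$, and zero afterwards. Write $\Xi(I)=\sum_{r\in I\cap[n]}\xi_r$. The comparators have the form $\phi_t^*=-u_te$ with $|u_t|\le1$. The condition $\sum_tu_t^2\le T\sigma^2$ is sufficient for $\sigma_*\le\sigma$.

Each construction is a mixture of admissible instances. Under the mixture, $\xi_r$ is independent of $(\xi_1,\dots,\xi_{r-1},A_1,\dots,A_r)$ for every $r\le n$. Every learner then has expected loss zero. Since a supremum is at least an average,
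$$TV\ge\mathbb E\sum_tu_t\,\Xi(I_t).\tag{6}$$

When $n=R-T$, it suffices to split $[n]$ into at most $T-1$ tasks. The last $T$ rounds can then be split so that the total number of tasks is exactly $T$. These padding tasks receive comparator $0$ and exact alarms.

### C.1 Exact alarms

**Proposition C.1.** *For all parameters, $V\ge\max\{\sqrt{K/(3T)},\ \sigma\sqrt{K/3}\}$. As $K,T\to\infty$, we have $V\ge(1-o(1))\sigma\sqrt K$, uniformly in the other parameters.*

*Proof.* We use exact alarms, which are $\delta$-accurate for every $\delta$. A sum $Y$ of $k$ independent signs satisfies
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{k/3}.$$
Take $n=R$ and tasks of equal length. The choice $u_t=\operatorname{sign}\Xi([R])$ has variance zero, and (6) gives the first bound. The choice $u_t=\sigma\operatorname{sign}\Xi(I_t)$ gives the second.

For the last claim, fix $\gamma\in(0,1)$ and set $n=R-T$, $b=\lceil\sqrt K\rceil$ and $T'=\lfloor(1-\gamma)T\rfloor$. End a task as soon as its signs sum to $\pm b$, and give it $u_t=\sigma\operatorname{sign}\Xi(I_t)$. Stop after $T'$ such tasks or at round $n$, whichever comes first. Any remainder of $[n]$ forms one task with $u_t=0$. For large $T$, this makes at most $T-1$ tasks. Each alarm up to round $n$ depends only on earlier signs, so (6) applies.

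The successive exit times of the untruncated walk are i.i.d., with mean $b^2$ and variance $\frac23b^2(b^2-1)$. The sum of the first $T'$ of them has mean $(1-\gamma+o(1))n$ and variance $o(n^2)$. By Chebyshev's inequality, all $T'$ tasks are completed with probability $1-o(1)$. Hence $TV\ge(1-o(1))\sigma bT'$. Let $\gamma\to0$. $\square$

### C.2 Hiding tasks among false alarms

**Proposition C.2.** *Let $N=\varepsilon\min\{\sigma^{-2},T\}=\chi\min\{1,T\sigma^2\}$. As $N\to\infty$, uniformly in all parameters,*
$$V\ge(1-o(1))\Big(1-\frac1K\Big)\sigma\sqrt{2K\ln\ln N}.$$

*Proof.* Fix $\gamma\in(0,1)$. Set
$$n=R-T,\quad h=\frac K\varepsilon,\quad B=\lceil\ln^4N\rceil,\quad J=\Big\lfloor\frac{\ln N}{2\ln B}\Big\rfloor,\quad x=(1-\gamma)\sqrt{2\ln\ln N},$$
and let $\ell_j=\lceil h\rceil B^j$ for $0\le j\le J$. Then $h\ge K$, $1/h\le\delta$, $T\ge N$, $n\ge R/2$ and $J=(\ln N)^{1-o(1)}$. Moreover,
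$$\ell_J\le2h\sqrt N=\frac{2K\min\{\sigma^{-2},T\}}{\sqrt N}.$$
Hence $\ell_J=o(n)$, and $\ell_J\le K/\sigma^2$ for large $N$.

*Step 1: cover most rounds by blocks with large sums.* Let $n'=\ell_J\lfloor n/\ell_J\rfloor=(1-o(1))n$. For each $j$, divide $[n']$ into consecutive blocks of length $\ell_j$. These partitions are nested. Call a block $I$ of level $j\ge1$ *good* if $\Xi(I)\ge x\sqrt{|I|}$. Let $\mathcal G$ be the family of good blocks that are maximal under inclusion. Its members are disjoint.

Fix a round in $[n']$, and let $Q_0\subset\dots\subset Q_J$ be the blocks containing it. The events
$$F_j=\big\{\Xi(Q_j\setminus Q_{j-1})\ge(x+1)\sqrt{\ell_j}\big\},\qquad1\le j\le J,$$
are independent. By the Berry–Esseen theorem, the distribution function of a normalized sum of $k$ signs is within $k^{-1/2}$ of that of a standard normal variable $Z$. Therefore
$$\Pr(F_j)\ge\pi_N:=\Pr\Big(Z\ge(x+1)\sqrt{\tfrac B{B-1}}\Big)-\frac1{\sqrt{B-1}}=(\ln N)^{-(1-\gamma)^2+o(1)}.$$
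In particular, $J\pi_N\to\infty$.

Hoeffding's inequality gives $\Pr(\Xi(Q_{j-1})<-\sqrt{\ell_j})\le e^{-B/2}$. If $F_j$ holds and $\Xi(Q_{j-1})\ge-\sqrt{\ell_j}$, then $Q_j$ is good. The fixed round is thus uncovered with probability at most $e^{-J\pi_N}+Je^{-B/2}=o(1)$. Summing over rounds,
$$\mathbb E\sum_{I\in\mathcal G}|I|\ge(1-o(1))n.\tag{7}$$

*Step 2: move the endpoints to alarms.* Let $A_1=A_{n+1}=1$. Let $A_2,\dots,A_n$ be i.i.d. Bernoulli$(1/h)$, independent of the signs. For $s\le n+1$, let $s^+$ be the first alarm at or after round $s$. For a block $I=[s,s')$, put $I^+=[s^+,s'^+)$.

Form the tasks in $[n]$ by cutting just before round $s^+$, for every endpoint $s$ of a block in $\mathcal G$. The map $s\mapsto s^+$ is nondecreasing, so the nonempty intervals $I^+$ with $I\in\mathcal G$ are distinct tasks. The number of tasks in $[n]$ is at most
$$1+\frac{2n}{\ell_1}\le1+\frac{2T}B\le T-1$$
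for large $N$. Add padding tasks as described above.

For any block $I$, let $u_I=\sigma\sqrt{|I|/K}$. Give each task $I^+$ with $I\in\mathcal G$ the coefficient $u_I$, and give all other tasks the coefficient $0$. Then $u_I\le1$, because $\ell_J\le K/\sigma^2$. Also,
$$\sum_{I\in\mathcal G}u_I^2\le\frac{\sigma^2n}K\le T\sigma^2.$$

*Step 3: check the detector.* Condition on the signs, which determine $\mathcal G$, and on the values $s^+$ for all endpoints of blocks in $\mathcal G$. The losses, tasks and comparators are now deterministic. The conditioning prescribes $A_r=0$ on each interval $[s,s^+)$ and $A_{s^+}=1$, and places no restriction on the other bits among $A_2,\dots,A_n$.

The alarms therefore remain independent. Every task starts with an alarm, and every other round has an alarm with probability $0$ or $1/h\le\delta$. Each conditional law is thus an admissible instance with no missed switches. Without the conditioning, $A_1,\dots,A_n$ are independent of the signs. Hence (6) applies and gives
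$$TV\ge\mathbb E\sum_{I\in\mathcal G}u_I\,\Xi(I^+).\tag{8}$$

*Step 4: bound the effect of the shift.* For a fixed block $I=[s,s')$,
$$\Xi(I^+)-\Xi(I)=\Xi([s',s'^+))-\Xi([s,s^+)).$$
Since the alarms are independent of the signs, $\mathbb E\,\Xi([s,s^+))^2=\mathbb E(s^+-s)\le h$, and likewise for $s'$. Thus $\mathbb E|\Xi(I^+)-\Xi(I)|\le2\sqrt h$.

The family $\mathcal G$ depends on the signs, so we bound the sum over $\mathcal G$ by the sum over all blocks of levels $1,\dots,J$:
$$\mathbb E\sum_{I\in\mathcal G}u_I\,|\Xi(I^+)-\Xi(I)|\le\sum_{j=1}^J\frac n{\ell_j}\,\sigma\sqrt{\frac{\ell_j}K}\cdot2\sqrt h\le\frac{2\sigma n}{\sqrt K}\sum_{j\ge1}B^{-j/2}=o\Big(\frac{\sigma n}{\sqrt K}\Big).$$

Every good block satisfies $u_I\Xi(I)\ge\sigma x|I|/\sqrt K$. Combining this with (7) and (8) yields
$$TV\ge(1-o(1))\frac{\sigma xn}{\sqrt K}.$$
Substitute $n=T(K-1)$ and let $\gamma\to0$. $\square$

### C.3 Completing the proof

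*Upper bounds.* Corollary 4.3(i) with $m=16$ gives the upper bound in part (i). In part (ii), we have $\sqrt{K/T}=o(\sigma\sqrt K)$. For fixed $m$, the corollary gives
$$\limsup\frac V{\sigma\sqrt K}\le1+\frac1m\quad\text{if }\chi\to0,\qquad\limsup\frac V{\sigma\sqrt{2K\ln\ln\chi}}\le1+\frac9{\sqrt m}\quad\text{if }\chi\to\infty.$$
Now let $m\to\infty$.

*Lower bounds in (ii).* The assumption $T\sigma^2\to\infty$ implies that $T\to\infty$ and that $N=\chi$ eventually. Apply Proposition C.1 if $\chi\to0$, and Proposition C.2 if $\chi\to\infty$.

*Lower bound in (i).* By Proposition C.1, it remains to bound $V$ below by a constant multiple of $\sigma\sqrt{K\Lambda}$. Let $\chi_0$ be a sufficiently large absolute constant. There are three cases.

- If $\chi\le\chi_0$, then $\Lambda$ is bounded, and $V\ge\sigma\sqrt{K/3}$ suffices.
- If $\chi>\chi_0$ and $T\sigma^2\ge\chi^{-1/2}$, then $N\ge\sqrt\chi$ and $\ln\ln N\ge\Lambda/2$. Proposition C.2 suffices, since $1-1/K\ge1/2$.
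- If $\chi>\chi_0$ and $T\sigma^2<\chi^{-1/2}$, then $\sigma^2\Lambda\le\Lambda\chi^{-1/2}/T\le1/T$, and $V\ge\sqrt{K/(3T)}$ suffices.

This proves Theorem 4.1. $\square$

**Remark C.3 (proximal comparators).** Fix the signs and the tasks. Consider maximizing $\sum_tu_t\Xi(I_t)$ subject to $|u_t|\le1$ and $\sum_tu_t^2\le T\sigma^2$. A maximizer is obtained by clipping $\alpha\,\Xi(I_t)$ to $[-1,1]$, where $\alpha$ is the largest value in $(0,1]$ that respects the quadratic constraint. Indeed, if $\alpha=1$, then $u_t=\operatorname{sign}\Xi(I_t)$, because the sums are integers. If $\alpha<1$, the constraint is tight and $1/(2\alpha)$ is a Lagrange multiplier.

In each construction above that satisfies $\sum_tu_t^2\le T\sigma^2$, replacing the coefficients by this maximizer preserves admissibility and can only increase the right side of (6). The resulting comparator $-u_te$ minimizes $\sum_{r\in I_t}f_r(\phi)+\|\phi\|^2/(2\alpha)$ over $\Phi$. Equivalently, it is one projected gradient step on the task's total loss from the common meta model $0$.
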